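# Rate-Distortion-Based Secrecy without Knowledge of the Eavesdropper's Channel, with Applications to Multimode Fiber

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter on a multimode fiber (MMF) does not know how the fiber is being tapped. We study this problem for an i.i.d. finite-alphabet source, measuring secrecy by the distortion of an eavesdropper who sees her channel output and all past source symbols. For lossless transmission against an arbitrary family of memoryless eavesdroppers, degraded or not, we show that the distortions one code can force simultaneously are determined exactly by the equivocations one channel code can force simultaneously. This holds for every source under Hamming distortion and for every binary source under any distortion measure. In general, it holds on all channels if and only if the source and distortion measure satisfy a refinability condition. We then consider MMF taps that are no stronger than the legitimate channel in any direction. For refinable sources and equal power, one lossless code performs against every such tap as well as any equal-power code designed for that tap. For all sources and distortion measures, with lossless or lossy reconstruction, we find the minimum secrecy outage probability over such taps. Under uniformly random mode coupling, equal power need not attain this minimum, but it is always within a factor $e$ of it, and $e$ is the best constant.

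## I. Introduction

Multimode fiber carries several spatial channels in one strand [2], and some of its light can be extracted by bending it. The modes reaching a wiretapper are mixed by a random unitary matrix and attenuated unequally. The sender, Alice, learns neither the mixing nor the losses. She must choose one code for her receiver, Bob, before knowing which eavesdropper, Eve, it will face.

Two measures of partial secrecy appear in this paper. *Equivocation* counts the bits that Eve is missing. *Distortion with causal disclosure* measures how well she can guess each source symbol after seeing the earlier ones [4], [5]. The second measure depends on which bits she is missing, and on when she is missing them. A code can leave her substantial equivocation and still spend it all on the beginning of the source sequence.

Song, Soljanin, Cuff, Poor and Guan [1] introduced the distortion measure for MMF. They gave an achievable tradeoff for a known tap. For an unknown tap, their scheme fixes a split into confidential and non-confidential messages and is in outage when the tap does not support that split. They left open whether equal power across the modes is optimal for outage, and what happens when Bob's reconstruction is lossy.

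This work shows that the split need not be chosen in advance. We construct a code whose confidential part adjusts itself to the eavesdropper who is present. There are three consequences.

1. For lossless transmission and an arbitrary family of eavesdroppers, the distortion problem is equivalent to the equivocation problem, provided that the source and distortion measure are *refinable*. This condition is also necessary for the equivalence to hold on all channels. It is met by Hamming distortion and by binary sources (Theorems 1 and 2).
2. For refinable sources sent losslessly over MMF at equal power, knowing the tap has no value, as long as the tap is no stronger than Bob's channel in any direction (Theorem 4).
3. For random taps of that kind, we determine the minimum outage probability over all codes, allowing any source, any distortion measures and lossy reconstruction. Under uniform mode coupling, equal power is optimal to within the sharp factor $e$ (Theorems 5 and 6).

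Section II describes the general model and the fiber model. Section III contains the general coding theorems. Section IV applies them to fixed and random MMF taps, Section V gives a numerical comparison, and Section VI lists what remains open.

## II. System Model

Logarithms are base 2, $h$ is the binary entropy function, $[x]^+=\max(x,0)$, and $\|P-Q\|=\sup_{\mathcal B}|P(\mathcal B)-Q(\mathcal B)|$. The source is i.i.d. with law $P_S$ on a finite set $\mathcal S$, and $H(S)>0$. Eve and Bob have finite reconstruction alphabets and distortion measures $d$ and $d_B$, with values in $[0,d_{\max}]$. For a distribution $q$ on $\mathcal S$ and a variable $U$ jointly distributed with $S$, define

$$g(q)=\min_a\sum_s q(s)d(s,a),\qquad G(U)=\mathbb E\,g(P_{S|U}),\qquad \Delta=g(P_S).$$

Thus $G(U)$ is the least distortion of an observer of $U$. Define $G_B$ in the same way from $d_B$.

A *chain* is a Markov chain $U_1-\cdots-U_m-S$ with $S\sim P_S$. Appendix A shows that its alphabets can be bounded in terms of $|\mathcal S|$ and $m$. Extrema over chains are therefore attained, and sequences of chains have convergent subsequences. Let

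$$\varphi(r)=\max\{G(U):H(S|U)\le r\},\qquad \varphi^{-1}(D)=\min\{r\ge0:\varphi(r)\ge D\}\quad(D\le\Delta).$$

The function $\varphi$ is the optimal tradeoff between key rate and distortion on a noiseless channel [4], [5]. It is nondecreasing, concave and continuous, with $\varphi(H(S))=\Delta$. Hence $\varphi^{-1}$ is also continuous.

### A. Source-Channel Coding Model for a Family of Eavesdroppers

Alice maps $S^k$ to $X^n$ using private randomness. Bob observes $Y^n$ through a memoryless channel and forms $\hat S^k$. Either this channel has finite alphabets and no input constraint, or it is the MMF channel of Section II-B. Alice and Bob share no key.

Eve's memoryless channel $P_{Z_\theta|X}$ is indexed by $\theta$ in an arbitrary set $\Theta$. Eve knows $\theta$ and the code, while Alice and Bob do not know $\theta$. Eve's distortion is

$$\min_{\{a_i\}}\ \frac1k\sum_{i=1}^k\mathbb E\,d\big(S_i,a_i(Z_\theta^n,S^{i-1})\big).$$

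**Definition 1.** A rate $R>0$ and a profile $(D_\theta)\in[0,\Delta]^\Theta$ are *achievable* if for every $\epsilon>0$ there is a code with $k\ge1/\epsilon$, $k/n\ge R-\epsilon$ and $\mathbb P[\hat S^k\ne S^k]\le\epsilon$, under which Eve's distortion is at least $D_\theta-\epsilon$ for all $\theta$. In the *lossy* version, the error condition is replaced by $\frac1k\sum_i\mathbb E\,d_B(S_i,\hat S_i)\le D_B+\epsilon$.

**Definition 2.** The *rate-equivocation region* $\mathcal E$ consists of the pairs $(c,(E_\theta))$ with the following property. For every $\epsilon>0$ there is a channel code of length $n\ge1/\epsilon$, possibly stochastic, whose uniform message $W$ has rate at least $c-\epsilon$ and error probability at most $\epsilon$, and satisfies $\frac1nH(W|Z_\theta^n)\ge E_\theta-\epsilon$ for all $\theta$.

The region $\mathcal E$ depends only on the channels.

### B. MMF Channel Model

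We use the $M$-mode model of [1]. Bob's channel matrix is a multiple of a unitary matrix, and each receiver knows its own matrix. After the receivers undo their rotations,

$$Y=\sqrt\rho\,X+N_B,\qquad Z_A=A^{1/2}X+N_E,$$

where $X\in\mathbb C^M$, both noises are $\mathcal{CN}(0,I)$, and $\rho$ is Bob's SNR. The *tap* $A\succeq0$ equals $\mathrm{SNR}^e\,\Psi^{e\dagger}\Phi\Psi^e$ in the notation of [1], where $\Psi^e$ is the mode coupling and $\Phi$ is the mode-dependent loss. We call a tap *degraded* if $A\preceq\rho I$.

Let $K=\frac1n\sum_i\mathbb E X_iX_i^\dagger$. The *per-mode constraint* is $K\in\mathcal K=\{K\succeq0:K_{ii}\le1\text{ for all }i\}$. *Equal power* is the stronger constraint $K\preceq I$, which is the choice $Q=I$ of [1]. The codes of Section IV meet their constraint word by word as well as in expectation. We write

$$C(K)=\log\det(I+\rho K),\qquad r_A(K)=C(K)-\log\det(I+AK),$$

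$$C=C(I)=M\log(1+\rho),\qquad L(A)=\log\det(I+A).$$

## III. Theoretical Bounds

We first recall what is known. Schieler and Cuff [5] solved the causal-disclosure problem for a noiseless channel with a secret key, and showed that equivocation is a special case of it. For a wiretap channel, Schieler, Song, Cuff and Poor [6] gave inner and outer bounds that do not meet in general. The inner bound was extended in [1] and improved by hybrid coding in [7]. Yu, Li and Li [9] studied separation under a different, list-based criterion. These schemes are designed for a given eavesdropper channel.

Our construction uses several existing ideas. The likelihood encoder and soft covering come from [5], [10]. Letting some messages serve as randomization for others comes from secure multiplex coding [11], and nested security levels appear in [12]. We also use hashing with a reused public seed [13], [14], and random permutations against varying channels [15]. The new step is to arrange source layers diagonally, so that the undisclosed future protects the present at every leakage level at once. Diagonal layering was introduced, for a different purpose, by Foschini [16].

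The following property is a secrecy analogue of successive refinability [17].

**Definition 3.** The pair $(P_S,d)$ is *refinable* if for all finite lists $H(S)\ge r_1>\dots>r_m\ge0$ there is a chain $U_1-\cdots-U_m-S$ with $H(S|U_j)\le r_j$ and $G(U_j)=\varphi(r_j)$ for every $j$.

**Theorem 1.** Consider lossless transmission, an arbitrary family $\Theta$, and the condition

$$\Big(R\,H(S),\ \big(R\,\varphi^{-1}(D_\theta)\big)_{\theta\in\Theta}\Big)\in\mathcal E.\tag{1}$$

(a) Every achievable $(R,(D_\theta))$ satisfies (1).

(b) If $(P_S,d)$ is refinable, then (1) implies achievability. The same holds for any $(P_S,d)$ if the profile takes at most one positive value.

(c) If $(P_S,d)$ is not refinable, then (1) fails to imply achievability for a noiseless binary channel with some finite family of erasure eavesdroppers.

**Remark.** For a single eavesdropper on a discrete channel, $\mathcal E$ is the region of Csiszár and Körner [8]. The theorem does not require a formula for $\mathcal E$. It converts any channel code into a source-channel code that turns each eavesdropper's equivocation into the largest distortion that equivocation permits. The second sentence of (b) covers worst-case and outage criteria.

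**Theorem 2.** Every source is refinable under Hamming distortion. Every binary source is refinable under every distortion measure. There is a ternary source and a distortion measure that are not refinable.

The proof is in Appendix B.

Achievability in Theorem 1 follows from a more general statement. A *signalling scheme* is a joint law $P_{WX^{n_0}}$, with $W$ taking values in a finite set $\mathcal W$, that meets the power constraint if there is one. Put $c=I(W;Y^{n_0})/n_0$, and call $n_0$ consecutive channel uses a *slot*.

We allow Eve to use a different channel in each slot $p$, with output $Z_p$. These channels act independently. She may choose them with knowledge of the code, but before transmission begins. Her *leakage* is

$$\ell=\frac1n\sum_p I(W;Z_p),$$

with each term evaluated under the signalling scheme. For a fixed $\theta$ it equals $I(W;Z_\theta^{n_0})/n_0$.

**Theorem 3.** Fix a chain $U_1-\cdots-U_m-S$ on finite alphabets, put $V=U_m$, and fix $R>\epsilon>0$. There is a $\delta>0$ such that every signalling scheme with $c\ge R\,I(S;V)-\delta$ yields one code, with $k\ge1/\epsilon$ and $k/n\ge R-\epsilon$, having the following properties.

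1. Bob's distortion is at most $G_B(V)+\epsilon$. If $V=S$, his error probability is at most $\epsilon$.
2. For every $j$, every eavesdropper whose leakage satisfies
$$R\,I(S;V|U_j)\le[c-\ell+\delta]^+\tag{2}$$
has distortion at least $G(U_j)-\epsilon$.

The next three subsections prove Theorem 3. In them we measure all rates per slot, so that we may take $n_0=1$. We use one covering estimate, proved in Appendix C, for both the channel and the source.

**Lemma 1.** Let $\omega_1,\dots,\omega_\Lambda$ be identically distributed indices. Suppose that they are independent, or that each pair is uniform over the ordered pairs of distinct elements of a finite set. Let $Q_\omega$ be a probability measure with density $f_\omega$ relative to a probability measure $\nu$. If $Z\sim Q_{\omega_1}$ given $\omega_1$, then for every $\gamma$,

$$\mathbb E\Big\|\frac1\Lambda\sum_iQ_{\omega_i}-\mathbb EQ_{\omega_1}\Big\|\le\sqrt{2^\gamma/\Lambda}+\mathbb P[\log f_{\omega_1}(Z)>\gamma].$$

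### A. Channel Coding and Nested Secrecy

Assume $c>0$, and fix a small $\eta>0$. Changing $P_W$ by $\zeta\le1/2$ in total variation changes $I(W;Z)$ by at most $2h(\zeta)+2\zeta\log|\mathcal W|$, for every channel. To see this, couple the two inputs and condition on whether they agree.

We can therefore choose a law $\tilde P\le(1+\eta)P_W$ with dyadic probabilities and the same support, such that every $I(W;Z)$ changes by at most $\eta$. Let $t$ be a large power of two and put $\mu=\lfloor t(c-2\eta)\rfloor$. The constant-composition coding theorem [18], applied after quantizing $Y$ if necessary, gives codewords $w^t(x)$, $x\in\{0,1\}^\mu$. They all have type $\tilde P$, and their maximal error probability at Bob tends to zero as $t\to\infty$.

Let $F>6/\eta$ be a power of two. Alice sends $F$ *frames*, each carrying a $\mu$-bit payload, in $N=Ft$ data slots. She first draws a seed $\Sigma=(\alpha,\beta,\pi)$ with independent uniform components:

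- $\alpha\ne0$ and $\beta$ are elements of the field $\mathbb F_{2^\mu}$;
- $\pi$ is an affine permutation of $\mathbb F_N$, whose elements label the data slots.

The payload $x$ of each frame is encoded as $w^t(\alpha x+\beta)$. The $N$ resulting symbols are permuted by $\pi$ and passed independently through $P_{X|W}$.

The seed has at most $2\mu+2\log N\le3\mu$ bits, and is sent in three further codewords. On the fiber, $\lceil\eta(F+3)t\rceil$ idle slots are appended to restore the power constraint. For large $t$ the total length satisfies $n\le(1+2\eta)N$, and Bob recovers all payloads with probability tending to one.

Let $\tilde\ell$ be the average of $I(W;Z_p)$ over the data slots, evaluated under $\tilde P$. Then

$$\tilde\ell\le\ell+\eta(1+2\log|\mathcal W|).\tag{3}$$

**Lemma 2.** There is a sequence $\xi_t\to0$, independent of the eavesdropper, with the following property. Suppose that the first $\mu'\ge t(\tilde\ell+2\eta)$ payload bits of frame $f$ are uniform and that the remaining bits equal $x''$. Let $Z_{(f)}$ be Eve's output in the slots of that frame. Then

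$$\mathbb E_\Sigma\big\|P_{Z_{(f)}|\Sigma,x''}-\bar P_{f,\pi}\big\|\le\xi_t,$$

where $\bar P_{f,\pi}$ is the output law for a uniformly chosen codeword. In particular, $\bar P_{f,\pi}$ does not depend on $x''$.

*Proof.* Let $\nu_p$ be the output law in slot $p$ for input law $\tilde P$. Let $\imath_p(w;z)$ be the logarithm of the density of $P_{Z_p|W=w}$ relative to $\nu_p$. We have

$$\imath_p(w;Z_p)\le\log\frac1{\tilde P(w)},\qquad \mathbb P[\imath_p(w;Z_p)<-y\mid W=w]\le2^{-y}.$$

Its second moment given $W=w$ is therefore at most a constant $\sigma^2$ that depends only on $\tilde P$.

Fix a codeword, let $p_1,\dots,p_t$ be the random slots of the frame, and put $\mathcal I=\sum_i\imath_{p_i}(w_i;Z_{p_i})$. Each $p_i$ is uniform and the codeword has type $\tilde P$, so $\mathbb E\mathcal I=t\tilde\ell$.

The summands are independent given $\pi$, and each pair $(p_i,p_{i'})$ is uniform over distinct slots. The covariance of two summands is thus at most $\sigma^2/(N-1)$ in absolute value. Hence $\operatorname{Var}\mathcal I\le2t\sigma^2$, and

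$$\mathbb P[\mathcal I>t(\tilde\ell+\eta)]\le\frac{2\sigma^2}{t\eta^2}.$$

As the first $\mu'$ bits of $x$ vary, the indices $\alpha x+\beta$ are pairwise uniform over distinct elements, independently of $\pi$. Apply Lemma 1 given $\pi$, with $\nu=\prod_i\nu_{p_i}$ and $\gamma=t(\tilde\ell+\eta)$. Averaging over $\pi$ proves the claim with $\xi_t=2^{-t\eta/2}+2\sigma^2/(t\eta^2)$. ∎

### B. Source Coding

A source block of length $k_0$ is described by layers $J_1,\dots,J_m$, where $J_j$ has $\mu_j$ bits. A tree codebook assigns a sequence $u_j(J^j)\in\mathcal U_j^{k_0}$ to each prefix $J^j=(J_1,\dots,J_j)$. Let

$$\Pi_j(\cdot|J^j)=\prod_{l=1}^{k_0}P_{S|U_j}\big(\cdot\,\big|\,u_{j,l}(J^j)\big).$$

We take $U_0$ to be constant, so $\Pi_0=P_S^{k_0}$. In the *ideal law* $Q$, the layers are independent and uniform, and the source block is drawn from $\Pi_m(\cdot|J^m)$.

**Lemma 3.** Suppose that $\mu_j\ge k_0(I(S;U_j|U_{j-1})+\eta)$ for all $j$. There are codebooks for which, as $k_0\to\infty$,

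$$\mathbb E\big\|Q_{S^{k_0}|J^j}-\Pi_j(\cdot|J^j)\big\|\to0\qquad(0\le j\le m),\tag{4}$$

$$\mathbb E\,\frac1{k_0}\sum_l g\big(P_{S|U_j}(\cdot|u_{j,l}(J^j))\big)\to G(U_j)\qquad(1\le j\le m),\tag{5}$$

and (5) also holds with Bob's distortion measure.

*Proof.* Generate the children of $u_{i-1}(J^{i-1})$ independently through the memoryless channel $P_{U_i|U_{i-1}}$. By the Markov property, the mean of $\Pi_i$ over a random child is $\Pi_{i-1}$.

Apply Lemma 1 with $\nu=\Pi_{i-1}$ and $\gamma=k_0(I(S;U_i|U_{i-1})+\eta/2)$. By the weak law of large numbers, the average of $\Pi_i$ over $J_i$ approaches $\Pi_{i-1}$ in expected total variation. Summing over $i=j+1,\dots,m$ and using convexity gives (4) on average over the codebook.

The law of large numbers also shows that the absolute error in (5) vanishes on average over the codebook. The sum of these finitely many errors has vanishing mean, so some sequence of codebooks makes them all vanish. ∎

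The actual encoder draws $J^m$ from $Q_{J^m|S^{k_0}}$, defined arbitrarily on blocks of $Q$-probability zero. By (4) with $j=0$, the actual joint law of the block and its layers approaches $Q$ in total variation.

### C. Achievability of Theorem 3

If $I(S;V)=0$, a constant transmission suffices. Otherwise, let $\iota$ be the smallest positive number among $I(S;V)$ and the $I(S;V|U_j)$. Put $R'=R-\epsilon/2$ and $\delta=\epsilon\iota/8$. Then

$$R'I(S;V)\le c-3\delta.\tag{6}$$

If (2) holds and $I(S;V|U_j)>0$, we likewise have

$$R'I(S;V|U_j)\le c-\ell-3\delta.\tag{7}$$

If $I(S;V|U_j)=0$, then $G(U_j)=G(V)$. In that case we replace $j$ by $m$, for which the argument below needs no condition on $\ell$.

*Layer sizes.* Put $k_0=\lfloor R't\rfloor$, and set

$$\mu_j=\lceil k_0(I(S;U_j|U_{j-1})+\eta)\rceil\quad(j\ge2),\qquad \mu_1=\mu-\sum_{j\ge2}\mu_j.$$

For large $t$, the chain rule gives

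$$\mu_1+\dots+\mu_j\ge t\big(c-R'I(S;V|U_j)-O(\eta)\big),$$

where the implied constant depends only on $m$ and $R$. Choose $\eta$ small. Then (6) shows that $\mu_1$ meets the hypothesis of Lemma 3. Also, (3) and (7) show that every eavesdropper satisfying (7) has

$$\mu_1+\dots+\mu_j\ge t(\tilde\ell+2\eta).\tag{8}$$

*Interleaving.* Alice encodes $B=F-m+1$ source blocks $\mathbf S_1,\dots,\mathbf S_B$ independently. Let $J_{b,i}$ be layer $i$ of block $b$. For $b\notin\{1,\dots,B\}$, let $J_{b,i}$ consist of independent uniform dummy bits. The payload of frame $f$ is

$$\big(J_{f,1},\ J_{f-1,2},\ \dots,\ J_{f-m+1,m}\big).\tag{9}$$

Each layer occurs in exactly one frame. Within a frame, coarser layers belong to later source blocks.

Taking $\eta$ small, then $F$ large, then $t$ large gives $k/n=Bk_0/n\ge R-\epsilon$. Since $B$ is fixed as $t\to\infty$, we may compute with the ideal law in all blocks, at a vanishing cost in total variation.

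*Bob.* He decodes all layers with probability tending to one. He applies the optimal symbolwise estimator to $u_m(J^m)$, and (5) gives distortion tending to at most $G_B(V)$. If $V=S$, then under $Q$ the source block equals $u_m(J^m)$, so his error probability tends to zero.

*Eve.* Fix a block $b$ and a level $j$. The fine layers $J_{b,j+1},\dots,J_{b,m}$ occur only in the frames

$$\mathcal F=\{b+j,\dots,b+m-1\}.$$

For $f\in\mathcal F$, call the first $j$ fields of (9) the *cover* of frame $f$. Their block indices are at least $f-j+1\ge b+1$. Under the ideal law, the covers are therefore independent and uniform given the seed, all the other layers, and $\mathbf S_1,\dots,\mathbf S_b$.

Condition on those other layers and source blocks, which are independent of the seed. Given the seed as well, the frame outputs are independent. By (8) and Lemma 2, we may replace the outputs of the frames in $\mathcal F$ by independent samples from $\bar P_{f,\pi}$. This changes the joint law of the seed, the conditioning variables and all of Eve's outputs by at most $m\xi_t$. If $j=m$, then $\mathcal F$ is empty and nothing is changed.

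After this replacement, the fine layers of block $b$ affect none of Eve's outputs. Given $(J_{b,1},\dots,J_{b,j})$, the block $\mathbf S_b$ is independent of her outputs, the seed and all earlier source blocks. By (4), its conditional law may be replaced by the product law $\Pi_j$, again at vanishing cost.

Under a product law, earlier symbols of the same block do not help her. Even if she is given $(J_{b,1},\dots,J_{b,j})$, her distortion on block $b$ is at least the left side of (5). Her actual distortion on the block is thus at least $G(U_j)-o(1)$.

All error terms are uniform in $b$, in $j$ and in the eavesdropper. Averaging over $b$ completes the proof. ∎

### D. Proof of Theorem 1

*Part (a).* Take a code as in Definition 1. Let $T$ be uniform on $\{1,\dots,k\}$, and put $S=S_T$ and $U=(T,Z_\theta^n,S^{T-1})$. Then $G(U)$ is Eve's distortion, and $kH(S|U)=H(S^k|Z_\theta^n)$. Hence

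$$H(S^k|Z_\theta^n)\ge k\,\varphi^{-1}(D_\theta-\epsilon).$$

Fano's inequality gives $H(S^k|Y^n)\le k\,o(1)$ as $\epsilon\to0$. With $W=S^k$, we obtain, uniformly in $\theta$,

$$I(W;Y^n)\ge k(H(S)-o(1)),\qquad I(W;Y^n)-I(W;Z_\theta^n)\ge k\big(\varphi^{-1}(D_\theta)-o(1)\big).$$

Regard the given code as a signalling scheme. Use a constant-composition code over it, with idle slots if needed, as in Section III-A. This code carries $I(W;Y^n)-O(\eta)$ bits per slot. By memorylessness and the concavity of mutual information in the input law, it leaks at most $I(W;Z_\theta^n)+\eta$ bits per slot, for every $\theta$. Since $k/n\ge R-\epsilon$ and equivocation is nonnegative, letting $\eta$ and $\epsilon$ tend to zero gives (1).

*Part (b).* Fix $\epsilon>0$. Choose a grid $H(S)=r_1>\dots>r_m=0$ on which consecutive values of $\varphi$ differ by at most $\epsilon$. Take a chain as in Definition 3, append $V=S$, and let $\delta$ be given by Theorem 3.

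Use a channel code witnessing (1) as the signalling scheme, with its message as $W$. Bob's capacity is finite, so Fano's inequality makes $H(W|Y^{n_0})/n_0$ as small as we wish. We can therefore choose the code so that

$$c\ge RH(S)-\delta,\qquad c-\ell_\theta=\frac{H(W|Z_\theta^{n_0})-H(W|Y^{n_0})}{n_0}\ge R\varphi^{-1}(D_\theta)-\delta\quad\text{for all }\theta.$$

For each $\theta$, let $r_j$ be the largest grid point not exceeding $\varphi^{-1}(D_\theta)$. Then (2) holds, and Eve's distortion is at least $\varphi(r_j)-\epsilon\ge D_\theta-2\epsilon$.

If the profile has only one positive value $D$, use instead a single $U$ with $H(S|U)\le\varphi^{-1}(D)$ and $G(U)\ge D$, followed by $V=S$. No refinability is needed.

*Part (c).* We use the following converse, proved in Appendix A.

**Lemma 4.** Suppose that the channels can be coupled so that $X-Y-Z_m-\cdots-Z_1$. For every code there is a chain $U_1-\cdots-U_m-V-S$ such that $G(U_j)$ is the distortion of eavesdropper $j$, $G_B(V)$ is at most Bob's distortion, and

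$$kH(S|V)=H(S^k|Y^n),\qquad kI(S;V|U_j)\le I(X^n;Y^n)-I(X^n;Z_j^n).$$

Let $r_1>\dots>r_m$ violate Definition 3. Give Bob a noiseless binary channel, and give eavesdropper $j$ an erasure channel with erasure probability $r_j/H(S)$. Put $R=1/H(S)$ and $D_j=\varphi(r_j)$. Uncoded uniform bits show that (1) holds.

For any code,

$$I(X^n;Y^n)-I(X^n;Z_j^n)=H(X^n|Z_j^n)\le nr_j/H(S).$$

If the profile were achievable, Lemma 4 and Fano's inequality would give, in the limit, a chain with $H(S|U_j)\le r_j$ and $G(U_j)\ge\varphi(r_j)$ for all $j$. This contradicts the choice of the list. ∎

### Example: binary symmetric eavesdropper of unknown crossover probability

Let $S\sim\mathrm{Bern}(p)$ with $p\le1/2$, under Hamming distortion. Then $\varphi(r)=\min(r/2,p)$ [5]. Suppose that Bob has a binary symmetric channel with crossover probability $p_1<1/2$, and that Eve's crossover probability $\theta\in[p_1,1/2]$ is unknown.

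Random coding with uniform inputs gives $(1-h(p_1),(h(\theta)-h(p_1))_\theta)\in\mathcal E$. So for $Rh(p)\le1-h(p_1)$, the profile

$$D_\theta=\min\Big\{p,\ \frac{h(\theta)-h(p_1)}{2R}\Big\}$$

is achievable. Each value is optimal even when $\theta$ is known, by Theorem 1(a) and the secrecy capacity $h(\theta)-h(p_1)$.

## IV. MMF Main Results

We need two facts about the Gaussian channel. The first concerns achievability. For any $K$, take the conditional expectation of a $\mathcal{CN}(0,K)$ vector given a fine finite partition. This is a finitely supported input with covariance at most $K$. By lower semicontinuity of mutual information, $I(X;Y)$ can be made arbitrarily close to $C(K)$. By the maximum-entropy property, $I(X;Z_A)\le\log\det(I+AK)$ for every $A$.

Using this input with $W=X$, Theorem 3 applies with

$$C(K)\ \text{ in place of } c,\qquad \frac1n\sum_i\log\det(I+A_iK)\ \text{ in place of }\ell,\tag{10}$$

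where $A_i$ is the tap at time $i$. The approximation error is absorbed by $\delta$.

The second fact concerns converses. Its first inequality is standard, as in [19], and both inequalities are proved in Appendix C.

**Lemma 5.** Let $A\preceq\rho I$, and put $\Gamma_A=(\log e)\big[\frac{\rho}{1+\rho}I-A(I+A)^{-1}\big]\succeq0$. For any input with average covariance $K$,

$$\frac1n\big[I(X^n;Y^n)-I(X^n;Z_A^n)\big]\le r_A(K)\le r_A(I)+\operatorname{tr}\big(\Gamma_A(K-I)\big).$$

We also use the standard bounds $I(X^n;Y^n)\le nC(K)$ and $C(K)\le C$ for $K\in\mathcal K$. Equality holds in the second only at $K=I$.

### A. Fixed MMF Channel

**Theorem 4.**

(a) Let $(P_S,d)$ be refinable and let $RH(S)\le C$. For every $\epsilon>0$ there is one equal-power code, of rate at least $R-\epsilon$ and error probability at most $\epsilon$, that forces distortion at least

$$\varphi\Big(\frac1R\Big[C-\frac1n\sum_iL(A_i)\Big]^+\Big)-\epsilon$$

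against every tap sequence $A_1,\dots,A_n$ fixed before transmission. For a constant degraded tap $A$, no distortion above $\varphi((C-L(A))/R)$ is achievable at equal power, even if Alice and Bob know $A$. If $RH(S)=C$, this converse also holds under the per-mode constraint.

(b) Let the source and distortion measures be arbitrary, and fix $0\le L_1<\dots<L_m\le C$. Suppose we require distortion $D_B$ at Bob and, for each $j$, distortion $D_j$ against every tap with $L(A)\le L_j$, degraded or not. Under either power constraint, this is achievable at rate $R$ if and only if some chain $U_1-\cdots-U_m-V-S$ satisfies

$$RI(S;V)\le C,\qquad RI(S;V|U_j)\le C-L_j,\qquad G_B(V)\le D_B,\qquad G(U_j)\ge D_j\quad\text{for all }j.$$

*Proof.* Both direct parts follow from (10) with $K=I$. For (a), use the grid and chain from the proof of Theorem 1(b).

For the converse of (a), Lemmas 4 and 5 and Fano's inequality give, in the limit, a $K$ and a $U$ with $RH(S|U)\le r_A(K)$. Eve's distortion is thus at most $\varphi(r_A(K)/R)$. If $K\preceq I$, then $r_A(K)\le r_A(I)$, because $\Gamma_A\succeq0$. If $RH(S)=C$, reliable transmission forces $C(K)=C$, and so $K=I$.

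For the converse of (b), consider the taps $A_j=a_jI$ with $M\log(1+a_j)=L_j$. They form a degraded chain. Each $\Gamma_{A_j}$ is a nonnegative multiple of $I$, and $\operatorname{tr}K\le M$. Lemma 5 therefore gives $r_{A_j}(K)\le C-L_j$. Apply Lemma 4 and pass to a limit. ∎

The guarantee in (a) depends on the tap only through its average capacity. In particular, it is unaffected by the mode coupling and by the coherence time.

### B. Secrecy Outage under a Random MMF Channel

Now let $A$ be drawn from a known distribution on degraded taps and held fixed during transmission. The source and distortion measures are arbitrary. Fix $R$, $D_B$ and a target $D\in(0,\Delta]$.

The *outage probability* of a measurable achievable profile $(D_A)$ is $\mathbb P[D_A<D]$. Let $P^*$ be its infimum under the per-mode constraint, and let $P_{\rm eq}$ be its infimum at equal power. These infima range over all codes, whereas the outage expression in [1] describes one family of schemes. Outage for perfect secrecy on MMF is studied in [3].

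Define

$$\kappa(K)=\min\{I(S;V|U):\ U-V-S,\ \ RI(S;V)\le C(K),\ \ G_B(V)\le D_B,\ \ G(U)\ge D\},$$

with $\min\emptyset=\infty$. This is the minimum key rate of [5] at communication rate $C(K)/R$. For lossless transmission, require $V=S$ in place of the condition on $G_B$. Then $\kappa(K)=\varphi^{-1}(D)$ whenever $RH(S)\le C(K)$.

We assume $\kappa(I)<\infty$, which means that Bob's requirement can be met. Note that $\kappa(K)\ge\kappa(I)$ for all $K\in\mathcal K$.

**Theorem 5.** For any distribution on degraded taps, with lossless or lossy reconstruction,

$$P^*=\inf_{K\in\mathcal K}\mathbb P\big[r_A(K)<R\kappa(K)\big],\qquad P_{\rm eq}=\mathbb P\big[r_A(I)<R\kappa(I)\big].$$

*Proof.* Fix $K$ with $\kappa(K)<\infty$, and take $(U,V)$ attaining the minimum. By (10), one sequence of codes forces distortion $D$ against every tap with $r_A(K)\ge R\kappa(K)$. This proves achievability.

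Conversely, take codes for an achievable profile with $\epsilon\to0$. Along a subsequence, their covariances converge to some $K\in\mathcal K$, which does not depend on $A$. For each $A$ with $D_A\ge D$, Lemmas 4 and 5 give, in the limit, a pair $(U,V)$ that is feasible for $\kappa(K)$ and satisfies $RI(S;V|U)\le r_A(K)$. In the lossless case, Fano's inequality gives $H(S|V)=0$, so $V$ may be replaced by $S$. Hence $D_A\ge D$ implies $r_A(K)\ge R\kappa(K)$.

At equal power we also have $r_A(K)\le r_A(I)$ and $\kappa(K)\ge\kappa(I)$. So $K=I$ is optimal under that constraint. ∎

In the fiber model of [1], the coupling $\Psi^e$ is uniform on the unitary group, so the law of $A$ is invariant under unitary conjugation. We can now answer the question about equal power.

**Theorem 6.** Suppose that $A$ is degraded and that its law is unitarily invariant.

(a) For every source, pair of distortion measures and distribution of mode-dependent loss,
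$$\frac1e\,P_{\rm eq}\le P^*\le P_{\rm eq}.$$

(b) If the eigenvalues of $A$ are deterministic, equal power is optimal whenever $P^*<1/e$.

(c) For every $M\ge2$, $q\in(0,1]$ and $\epsilon>0$, there is such a model and a target with
$$P_{\rm eq}=q,\qquad P^*\le q\big[(1-1/M)^{M-1}+\epsilon\big].$$
Thus equal power can be suboptimal at arbitrarily small outage levels, and the constant in (a) cannot be improved uniformly in $M$.

The proof rests on the following lemma.

**Lemma 6.** Let $\Gamma$ and $\Xi$ be Hermitian, and let $\Psi$ be a uniformly distributed unitary matrix. Then $\chi=\operatorname{tr}(\Psi\Gamma\Psi^\dagger\Xi)$ satisfies $\mathbb P[\chi\le\mathbb E\chi]\ge1/e$.

*Proof.* The claim is trivial if $\chi$ is constant. By invariance we may take $\Xi$ diagonal. Suppose first that $\Gamma$ has distinct eigenvalues.

By Baryshnikov's theorem [20], the eigenvalues of the proper leading principal submatrices of $\Psi\Gamma\Psi^\dagger$ are jointly uniform on the Gelfand–Tsetlin polytope. This is a convex body in $\mathbb R^{M(M-1)/2}$. Each diagonal entry of $\Psi\Gamma\Psi^\dagger$ is a difference of traces of consecutive submatrices. So $\chi$ is an affine function on this polytope.

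Grünbaum's inequality [21] states that a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume. This proves the claim for distinct eigenvalues. The general case follows by approximating $\Gamma$ and applying the portmanteau theorem to the closed set $(-\infty,0]$. ∎

*Proof of Theorem 6.* The upper bound in (a) is immediate. For the lower bound, fix $K\in\mathcal K$ and put $\chi=\operatorname{tr}(\Gamma_A(K-I))$. Conditioned on the eigenvalues of $A$,

$$\mathbb E\chi=\frac{\operatorname{tr}\Gamma_A}{M}(\operatorname{tr}K-M)\le0.$$

By Lemma 6, $\chi\le0$ with conditional probability at least $1/e$.

The equal-power outage event $\{r_A(I)<R\kappa(I)\}$ depends only on the eigenvalues. When it occurs and $\chi\le0$, Lemma 5 gives

$$r_A(K)\le r_A(I)<R\kappa(I)\le R\kappa(K).$$

So the outage probability for $K$ is at least $P_{\rm eq}/e$, and Theorem 5 gives (a).

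In (b), $P_{\rm eq}$ is either 0 or 1. By (a), $P^*<1/e$ rules out the value 1.

For (c), take a uniform binary source, Hamming distortion and lossless transmission. Then $\kappa(K)=2D$ whenever $R\le C(K)$. Let

$$A=aI+b\,uu^\dagger,\qquad a,b>0,\quad a+b\le\rho,$$

where $u$ is a uniform unit vector in $\mathbb C^M$. The number $r_0=r_A(I)$ is deterministic and lies in $(0,C)$. Choose $R\in(r_0,C)$.

Let $v=(1,\dots,1)^{\mathsf T}/\sqrt M$ and $K_s=I+s(vv^\dagger-I/M)$. For small $s>0$ we have $K_s\in\mathcal K$ and $C(K_s)>R$. The gradient of $r_A$ at $I$ is $\Gamma_A$, which is a multiple of $I$ minus $b'uu^\dagger$ for some $b'>0$. Therefore, uniformly in $u$,

$$r_A(K_s)=r_0-sb'\big(|u^\dagger v|^2-1/M\big)+O(s^2).$$

Choose the target so that $2RD=r_0+s^2$. Then $P_{\rm eq}=1$. The variable $|u^\dagger v|^2$ has the $\mathrm{Beta}(1,M-1)$ law. So as $s\to0$, the outage probability for $K_s$ tends to

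$$\mathbb P\big[|u^\dagger v|^2>1/M\big]=(1-1/M)^{M-1}.$$

This proves (c) for $q=1$. For general $q$, replace $A$ by $A/2$ with probability $1-q$. For small $s$, the weaker tap causes no outage under either $I$ or $K_s$. Both probabilities are then multiplied by $q$. ∎

## V. Numerical Results

We use the parameters of [1]: four modes, an SNR of 20 dB at Bob and 10 dB at Eve, and 20 dB of mode-dependent loss. Since $\operatorname{tr}\Phi=4$, every tap satisfies $A\preceq40I$. All taps are therefore degraded, as $\rho=100$.

Take a $\mathrm{Bern}(0.3)$ source with Hamming distortion. Then $C\approx26.63$ bits, and the largest lossless rate is $R=C/h(0.3)\approx30.22$. At this rate the bound of [1, Theorem 8] is $0.3\,(1-L(A)/C)$. Theorem 4(a) gives $\min\{0.3,(C-L(A))/(2R)\}$.

| Diagonal of $\Phi$, up to scale | $L(A)$ | Bound of [1], tap known | Theorem 4, tap unknown |
|---|---|---|---|
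| $(1,100,1,1)$ | 6.74 | 0.224 | 0.300 |
| $(1,100,10,10)$ | 9.71 | 0.191 | 0.280 |
| $(1,100,100,100)$ | 11.69 | 0.168 | 0.247 |

One code approaches all three entries of the last column, for every mode coupling. By the converse in Theorem 4(a), none of them can be exceeded by a transmitter that knows the tap.

## VI. Conclusion

For lossless transmission of refinable sources, distortion with causal disclosure reduces exactly to equivocation, simultaneously for every member of an arbitrary family of eavesdroppers. On multimode fiber with degraded taps, this gives an equal-power code that is optimal among equal-power codes for each tap. The same construction gives the minimum outage probability for general sources and lossy reconstruction. Under uniform mode coupling, equal power is within the sharp factor $e$ of that minimum.

Several questions remain. For a tap that is stronger than Bob's channel in some direction, Theorem 1 and the guarantee in Theorem 4(a) still apply, but we do not have a closed form for $\mathcal E$. The interleaver relies on knowing the order in which the source is disclosed. Finally, we have not treated taps that adapt to Eve's past observations, or the disclosure of Bob's lossy reconstruction.

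## Appendix A: Alphabet Bounds and Proof of Lemma 4

Consider a chain $U_1-\cdots-U_m-S$ on standard Borel spaces. We show that $P_S$ and all the values $H(S|U_j)$, $G(U_j)$ and $G_B(U_j)$ can be preserved with alphabets bounded in terms of $|\mathcal S|$ and $m$.

For each value $u$ of $U_1$, form the vector consisting of $P_{S|U_1=u}$ and the conditional values of these $3m$ quantities. By Carathéodory's theorem, its mean is a convex combination of at most $|\mathcal S|+3m$ of its values. Retain those values of $u$, with the new weights. Apply the same argument inductively to each conditional chain $U_2-\cdots-U_m-S$, and append $u$ to each later variable. The result is the required chain.

Since $I(S;U_m|U_j)=H(S|U_j)-H(S|U_m)$, these mutual informations are preserved too. All the quantities are continuous on the compact set of chains with the resulting alphabets.

*Proof of Lemma 4.* Performance depends only on the marginal channels, so we may use the degraded coupling. Let $T$ be uniform on $\{1,\dots,k\}$, and put

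$$S=S_T,\qquad V=(T,Y^n,S^{T-1}),\qquad U_j=(T,Z_j^n,S^{T-1}).$$

These variables form the stated chain. The claims about $G$ and $G_B$ follow from the definitions. The chain rule gives $kH(S|V)=H(S^k|Y^n)$ and $kH(S|U_j)=H(S^k|Z_j^n)$. Hence

$$kI(S;V|U_j)=I(S^k;Y^n|Z_j^n)\le I(X^n;Y^n|Z_j^n)=I(X^n;Y^n)-I(X^n;Z_j^n).\qquad∎$$

## Appendix B: Proof of Theorem 2

In each of the first two cases we construct a nested family of observations. Along it, $H(S|U)$ varies continuously and $G(U)=\varphi(H(S|U))$. At one end $H(S|U)=0$, and at the other $G(U)=\Delta$. This proves refinability, because the latter observation also serves every larger value of $r$. Throughout, $\tau$ is an independent variable, uniform on $[0,1)$.

*Hamming distortion.* Let $p=\max_sP_S(s)$ and $j=\lfloor1/p\rfloor$. By [5, Theorem 2], $\varphi(r)=\min\{f(r),1-p\}$, where $f$ linearly interpolates the points $(\log i,1-1/i)$, $i=1,2,\dots$

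The source law lies in the polytope of distributions whose entries are at most $p$. Each vertex has $j$ entries equal to $p$ and the remaining mass $1-jp$ on one further entry. It is therefore a mixture of a uniform law on $j$ points and a uniform law on $j+1$ points, with weight $(j+1)(1-jp)$ on the latter. So there is a random list $\mathcal A$, of size $j$ or $j+1$, such that $S$ is uniform on $\mathcal A$ and $\mathbb E[1/|\mathcal A|]=p$.

Delete the elements of $\mathcal A\setminus\{S\}$ one at a time in uniformly random order. Given the history, $S$ remains uniform on the current list. For $x\in[1,j+1]$, let $U_x$ consist of $\tau$, $\mathcal A$ and the deletions made until the list has size $\min\{\lfloor x+\tau\rfloor,|\mathcal A|\}$.

These observations are nested. For each $x$, the final size takes at most two consecutive values, so $(H(S|U_x),G(U_x))$ lies on the graph of $f$. This point moves continuously from $(0,0)$ to a point of height $1-p=\Delta$.

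*Binary source.* Identify a posterior with $q\in[0,1]$, and let $p=P_S(1)$. The function $g$ is piecewise linear. For $\lambda>0$, let $\mathcal C_\lambda$ be the set where $g-\lambda h$ meets its concave envelope. It contains 0 and 1. Its other points are breakpoints of $g$, because $g-\lambda h$ is strictly convex between breakpoints. For large $\lambda$ it equals $\{0,1\}$.

These sets shrink as $\lambda$ grows. Indeed, let $\lambda'>\lambda$, and take a line supporting $g-\lambda'h$ from above at an interior point. Adding $\lambda'-\lambda$ times the tangent of $h$ at that point gives a line supporting $g-\lambda h$ there.

Consider the law with mean $p$ supported on the nearest points of $\mathcal C_\lambda$ on either side of $p$. It is a point mass if $p\in\mathcal C_\lambda$. It attains the concave envelope at $p$, so it maximizes $G(U)-\lambda H(S|U)$ over posterior laws.

As $\lambda$ increases, this law runs through a finite sequence $\varpi_0,\dots,\varpi_j$, supported on the endpoints of growing intervals. By continuity in $\lambda$, consecutive laws are both maximizers at the value where they switch. Also $\varpi_0$ is a maximizer at $\lambda=0$, so it attains $\Delta$.

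The intervals are nested, so there is a martingale $q_0,\dots,q_j$ with these laws. We may set $S=q_j\in\{0,1\}$. For $x\in[0,j]$, put $U_x=(\tau,q_0,\dots,q_{\lfloor x+\tau\rfloor})$. Its posterior law is a mixture of two consecutive laws. It therefore maximizes $G(U)-\lambda H(S|U)$ for some $\lambda\ge0$, which gives $G(U_x)=\varphi(H(S|U_x))$.

*A pair that is not refinable.* Let $P_S=(\frac14,\frac14,\frac12)$ on $\{1,2,3\}$. Eve may guess any vertex of a star with center 0, whose leaves $1,2,3$ lie at distances $3,3,1$ from the center. Let $d$ be the path distance. Then $\Delta=2$, attained by guessing 3.

If $G(U)=2$, guessing 3 must be optimal for every posterior $q$. Comparing with the guess 0 gives $q(3)\ge1/2$, and averaging then gives $q(3)=1/2$. So $G(U)=2$ and $H(S|U)\le1$ hold together exactly when every posterior is uniform on $\{1,3\}$ or on $\{2,3\}$. In particular, $\varphi(1)=2$.

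Any refinement $U'$ of such a $U$ has posteriors supported on one of these pairs. There $g(q)\le4\min\{q(3),1-q(3)\}\le2H(q)$. So $H(S|U')\le1/2$ implies $G(U')\le1$. However, revealing only whether $S=3$ shows that $\varphi(1/2)\ge3/2$. Definition 3 therefore fails for the list $(1,1/2)$. ∎

## Appendix C: Proofs of Lemmas 1 and 5

*Proof of Lemma 1.* Put $\tilde f_\omega=f_\omega\mathbf 1\{f_\omega\le2^\gamma\}$ and $\bar f=\mathbb Ef_{\omega_1}$. Under either hypothesis, the variables $\tilde f_{\omega_i}(z)$ have nonpositive pairwise covariances for each $z$. Their average therefore has variance at most $2^\gamma\bar f(z)/\Lambda$.

Take square roots and integrate against $\nu$. By Jensen's inequality, the expected $L^1$ error of the truncated average is at most $\sqrt{2^\gamma/\Lambda}$. The discarded parts add at most $2\,\mathbb P[\log f_{\omega_1}(Z)>\gamma]$. Total variation is half the $L^1$ distance, which gives the claim. ∎

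*Proof of Lemma 5.* Fix $K_0\succeq0$. Let $\nu_A$ be the law of $Z_A$ when $X\sim\mathcal{CN}(0,K_0)$, and put $\Omega_A=A^{1/2}(I+A^{1/2}K_0A^{1/2})^{-1}A^{1/2}$. Evaluating the relative entropy between Gaussian laws gives

$$I(X^n;Z_A^n)=n\log\det(I+AK_0)+n(\log e)\operatorname{tr}\big(\Omega_A(K-K_0)\big)-D\big(P_{Z_A^n}\,\|\,\nu_A^{\otimes n}\big).$$

The same identity holds for $Y^n$, with $A$ replaced by $\rho I$.

Since $A\preceq\rho I$, we can produce $Z_A$ from $Y$ by multiplying by $(A/\rho)^{1/2}$ and adding independent $\mathcal{CN}(0,I-A/\rho)$ noise. This channel maps $\nu_{\rho I}$ to $\nu_A$. By data processing, the relative entropy term for $Y^n$ is at least the one for $Z_A^n$. Subtracting the two identities gives

$$\frac1n\big[I(X^n;Y^n)-I(X^n;Z_A^n)\big]\le r_A(K_0)+(\log e)\operatorname{tr}\big((\Omega_{\rho I}-\Omega_A)(K-K_0)\big).$$

Taking $K_0=K$ gives the first inequality. Taking $K_0=I$ and a $\mathcal{CN}(0,K)$ input gives the second. ∎
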